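# Positive Almost-Sure Termination with Nondeterminism – A Short Proof of $\Pi^1_1$-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider imperative programs with rational variables, binary nondeterministic choice, and discrete probabilistic choice. Such a program is positively almost-surely terminating ($\mathsf{PAST}$) if no scheduler gives it an infinite expected runtime. Majumdar and Sathiyanarayana proved that this property is $\Pi^1_1$-complete, and that it stays hard in *Knievel form*, where a fair coin only ever decides between continuing and halting.

We give a short proof of their theorem, starting from the definition of $\Pi^1_1$. The reduction is a loop that repeatedly doubles one integer. This integer serves both as the current node of a tree and as the delay that offsets the probability lost so far. Correctness follows from the convergence or divergence of a single series. The same program yields their normal form theorem and their lower bound on the ordinals needed to rank $\mathsf{PAST}$ programs.

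## 1 Introduction

A *probabilistic* program may toss coins as it runs: $P_1\oplus_p P_2$ behaves as $P_1$ with probability $p$ and as $P_2$ otherwise. It may also leave decisions open: in $P_1\,[\!]\,P_2$, an adversarial *scheduler* picks the side.

There are several ways to ask whether such a program terminates. It is $\mathsf{AST}$ if it halts with probability one under each scheduler. It is $\mathsf{PAST}$ if its expected runtime is finite under each scheduler, and $\mathsf{BAST}$ if one finite bound on the expected runtime serves for all schedulers.

Without nondeterminism, all three properties are arithmetical [6, 7]. Majumdar and Sathiyanarayana [9] discovered that binary nondeterminism leaves $\mathsf{AST}$ and $\mathsf{BAST}$ arithmetical but makes $\mathsf{PAST}$ complete for $\Pi^1_1$.

Their reduction lets the scheduler search a recursive tree for an infinite branch. It uses a number-generating procedure, called from three places, and maintains a list for the current node and a separate variable for the probability of survival. A second traversal detects inputs that are not trees. The correctness proof has five cases.

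In this paper, we replace that construction by a single main loop. In each round, the scheduler appends a bit to an integer $c$, and the program halts with probability $1/2$. When the bit is $1$, the program also counts down from $c$ and tests whether $c$ codes a node of the tree. Since $c$ grows at least as fast as the probability of survival shrinks, the expected runtime is infinite exactly when infinitely many tests are passed.

Offsetting a small probability by a long wait is an idea of Kaminski and Katoen [6], and applying it along a branch chosen by the scheduler is the idea of [9]. Our observation is that the code of the node can itself be the length of the wait. No number generator and no record of the probability are then needed.

We prove the following.

1. $\mathsf{PAST}$ is $\Pi^1_1$-complete for programs with binary nondeterministic and probabilistic choice [9, Theorem 4.2]. Hardness holds for $\mathsf{AST}$ programs in Knievel form with one occurrence of each choice operator. The whole proof is in Section 4.
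2. The $\mathsf{PAST}$ question for any program reduces effectively to the same question for a Knievel form program. It also reduces to fair termination with binary choice, and to termination with unbounded choice.
3. Ranking the programs in our reduction requires arbitrarily large recursive ordinals.

Items 2 and 3 recover further results of [9], where the ordinal bound needs a second construction. The soundness and completeness of the proof rule in [9] are separate results, which we neither use nor reprove.

## 2 A Doubling Game: One Number Is Enough

A player starts with $c=1$. In each round she replaces $c$ by $2c$ or $2c+1$, and then a fair coin decides whether the game goes on. Her moves are the binary digits of $c$ after the leading $1$.

To announce a natural number $a$, she plays $a$ zeros and then a one. After she has announced $a_1,\dots,a_k$, the value of $c$ is

$$
\langle a_1,\dots,a_k\rangle \;\triangleq\; \big(1\,0^{a_1}1\,0^{a_2}1\cdots 0^{a_k}1\big)_2 .
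$$

We call this number the *code* of the sequence. Coding is a computable bijection from the finite sequences of natural numbers to the odd positive integers.

Suppose that each announcement is followed by a wait of $c$ steps. Announcing $2,0,1$ goes as follows.

| Round | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Probability of playing it | 1 | 1/2 | 1/4 | 1/8 | 1/16 | 1/32 |
| Bit | 0 | 0 | 1 | 1 | 0 | 1 |
| New value of $c$ | 2 | 4 | 9 | 19 | 38 | 77 |
| Expected wait | 0 | 0 | 9/4 | 19/8 | 0 | 77/32 |

Every announcement adds at least one step to the expected length of the game, however late it comes. Our reduction is this game with a referee, who stops play when the announced sequence leaves a given tree.

## 3 Probabilistic Programs and their Runtimes

We use the model and the definitions of [9].

### 3.1 Program Model

**Definition 3.1 (Programs).** The programs of $\mathsf{pGCL}$ are given by

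$$
P ::= \bot \mid v:=e \mid P;P \mid P\oplus_p P \mid P\,[\!]\,P \mid \mathtt{while}(b)\{P\},
$$

where $\bot$ is the finished program. Variables hold rationals and start at $0$. Expressions are total and computable, and include integer constants, addition, subtraction, and comparisons.

A *state* consists of a program and a valuation, and is *terminal* if the program is $\bot$. It takes one step to perform an assignment, evaluate a loop guard, resolve a choice, or pass from $\bot;P$ to $P$. Programs without choices can simulate counter machines, so any decision procedure can be compiled into one.

**Definition 3.2 (Schedulers).** A *history* is the finite word of directions taken so far at choices of either kind. A *scheduler* is an arbitrary function from histories to $\{\text{left},\text{right}\}$. It resolves the nondeterministic choices.

**Definition 3.3 (Knievel form).** A program is in *Knievel form* if each of its probabilistic choices is $\mathtt{skip}\oplus_{1/2}\mathtt{exit}$. Here `skip` does nothing and `exit` ends the execution, each in a fixed number of steps.

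### 3.2 Notions of termination

The expected number of steps of $P$ under a scheduler $f$ is

$$
\mathsf{ExpRuntime}(P,f)=\sum_{k\in\mathbb N}\Pr{}_f\,[P\text{ has not terminated within }k\text{ steps}].
$$

We write $S_m(P,f)$ for the sum of the terms with $k\le m$.

**Definition 3.4.** $P\in\mathsf{AST}$ if $P$ terminates with probability one under every scheduler. $P\in\mathsf{PAST}$ if $\mathsf{ExpRuntime}(P,f)<\infty$ for every scheduler $f$.

### 3.3 Recursion-theoretic preliminaries

**Definition 3.5.** A set $L\subseteq\mathbb N$ is in $\Pi^1_1$ if there is an oracle machine $M$, halting on all inputs and oracles, such that

$$
x\notin L\iff \exists h:\mathbb N\to\mathbb N\;\;\forall y\in\mathbb N\cdot M^h(x,y)\text{ accepts}. \tag{1}
$$

A set in $\Pi^1_1$ is *$\Pi^1_1$-complete* if every set in $\Pi^1_1$ has a computable many-one reduction to it.

Programs and histories are identified with numbers through fixed effective enumerations.

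**Definition 3.6.** An *$\omega$-tree* is a nonempty prefix-closed set $T\subseteq\mathbb N^*$. It is *recursive* if it is decidable. A *branch* is an infinite sequence whose finite prefixes all lie in $T$. The tree is *well-founded* if it has no branch.

## 4 The Complexity of $\mathsf{PAST}$

**Theorem 4.1** (Majumdar and Sathiyanarayana [9])**.** *$\mathsf{PAST}$ is $\Pi^1_1$-complete. Moreover, the hardness reductions can be chosen to output only $\mathsf{AST}$ programs in Knievel form, with one occurrence of $[\!]$ and one of $\oplus$.*

The restrictions to $\mathsf{AST}$ programs and to single occurrences are by-products of the proof below.

#### Upper Bound

The rational $S_m(P,f)$ can be computed with oracle $f$ by unrolling $P$ for $m$ steps. Now $P\notin\mathsf{PAST}$ exactly when these partial sums are unbounded for some $f$. One function $h$ can supply both the scheduler and the indices that witness this. Let $f_h$ go left on the $i$-th history if and only if $h(2i)=0$. Then

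$$
P\notin\mathsf{PAST}\iff\exists h\;\forall y\cdot S_{h(2y+1)}(P,f_h)\ge y .
$$

This has the form (1), so $\mathsf{PAST}\in\Pi^1_1$.

#### Lower Bound: The Program

Given a decision procedure for an $\omega$-tree $T$, let $P_T$ be the following program.

```
1  c := 1
2  while (c > 0):
3      c := 2c   []   { c := 2c + 1;  Wait;  Test }
4      skip ⊕_{1/2} exit
```

The abbreviations expand as follows.

- `Wait` is `d := c; while (d > 0) { d := d - 1 }`.
- `Test` leaves $c$ unchanged if $c$ is the code of a node of $T$, and sets $c:=0$ otherwise. It runs the decision procedure in freshly initialized scratch variables and makes no choices. It always halts, and we need no bound on its running time.
- `skip` is `c := c`, and `exit` is `c := 0`, which ends the main loop.

We call the iterations of the main loop *rounds* and number them from $0$. A round is a *0-round* or a *1-round* according to the bit that line 3 appends to $c$.

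**Lemma 4.2.** *For every recursive $\omega$-tree $T$, the program $P_T$ is $\mathsf{AST}$. It is $\mathsf{PAST}$ if and only if $T$ is well-founded.*

*Proof.* Fix a scheduler $f$. It determines one *surviving run*, in which every coin chooses `skip`. Every execution follows this run until a coin chooses `exit`. Let the surviving run have $N\le\infty$ rounds, and let its round $n$ take $t_n$ steps. The number $t_n$ is finite and does not depend on the coin of round $n$.

Round $n<N$ is entered with probability $2^{-n}$, and no other round is entered. Hence $P_T$ terminates almost surely, and

$$
\mathsf{ExpRuntime}(P_T,f)=K+\sum_{n<N}2^{-n}\,t_n , \tag{2}
$$

where the constant $K$ counts the steps outside the rounds.

All 0-rounds have the same length, so their total contribution to (2) is finite. If round $n$ is a 1-round, then `Wait` gives $t_n\ge 2^n$, because every earlier round has at least doubled $c$. Each 1-round therefore contributes a finite amount that is at least $1$. Thus

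$$
\mathsf{ExpRuntime}(P_T,f)=\infty\iff\text{the surviving run has infinitely many 1-rounds}. \tag{3}
$$

If there are infinitely many 1-rounds, the appended bits form a word $0^{a_1}1\,0^{a_2}1\cdots$. The $k$-th test is applied to $\langle a_1,\dots,a_k\rangle$, and it passes because the run continues. So $a_1,a_2,\dots$ is a branch of $T$.

Conversely, given a branch $a_1,a_2,\dots$, let the scheduler play the bits $0^{a_1}1\,0^{a_2}1\cdots$ in order. It can do so because the length of the history determines the round. Every test passes, so the surviving run has infinitely many 1-rounds.

By (3), some scheduler has infinite expected runtime if and only if $T$ has a branch. ∎

#### Lower Bound: Reduction

Let $L\in\Pi^1_1$, with $M$ as in (1). We use the usual tree of unrefuted oracle prefixes [11]. For an input $x$, call $u\in\mathbb N^*$ *refuted* if, for some $y<|u|$, the computation $M^u(x,y)$ rejects within $|u|$ steps and queries only positions inside $u$. Let $T_x$ be the set of unrefuted sequences.

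The empty sequence is unrefuted, and every extension of a refuted sequence is refuted. So $T_x$ is an $\omega$-tree, and it is decidable uniformly in $x$. A rejecting computation takes finitely many steps and reads finitely much of its oracle. Hence $h$ is a branch of $T_x$ exactly when $M^h(x,y)$ accepts for all $y$. By (1) and Lemma 4.2,

$$
x\in L\iff T_x\text{ is well-founded}\iff P_{T_x}\in\mathsf{PAST}.
$$

The map $x\mapsto P_{T_x}$ is computable, and its outputs have the required form. This proves Theorem 4.1. ∎

## 5 Normal Forms and Ordinals

We now obtain two further results of [9] from the same program.

### 5.1 Normal Forms

An infinite run of a non-probabilistic program is *fair* if every choice that it meets infinitely often is resolved infinitely often each way. The program *terminates fairly* if it has no infinite fair run.

**Corollary 5.1.** *From any $\mathsf{pGCL}$ program $P$ one can compute a Knievel form program $P_K$, a non-probabilistic program $P_1$ with binary choice, and a non-probabilistic program $P_2$ with unbounded choice, such that*

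$$
P\in\mathsf{PAST}\iff P_K\in\mathsf{PAST}\iff P_1\text{ terminates fairly}\iff P_2\text{ always terminates}.
$$

*Proof.* Since $\mathsf{PAST}\in\Pi^1_1$, the last part of Section 4 computes from $P$ a recursive tree $T$ that is well-founded exactly when $P\in\mathsf{PAST}$. By adding $1$ to every entry of every node, we may assume that all entries are positive.

Take $P_K=P_T$ and apply Lemma 4.2.

Let $P_1$ be $P_T$ without line 4. An infinite fair run of $P_1$ has infinitely many 1-rounds, so it spells out a branch. Conversely, the run that spells out a branch is fair, because the entries are positive.

Obtain $P_2$ from $P_1$ by replacing line 3 with "choose $a\in\mathbb N$; $c:=2^{a+1}c+1$; `Test`". The infinite runs of $P_2$ correspond exactly to the branches of $T$. ∎

### 5.2 Arbitrarily Large Recursive Ordinals

**Definition 5.2.** A *rank* for a program is a map $g$ from its reachable states to ordinals with the following property. For each non-terminal reachable state $\sigma$, the expected time from $\sigma$ to a state of smaller rank is bounded over all schedulers.

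The ordinal function in the proof rule of [9, Section 5] is a rank in this sense, since the rule's supermartingales certify these bounds.

The *height* of a node $u$ of a well-founded tree $T$ is $\mathrm{ht}(u)=\sup\{\mathrm{ht}(ua)+1 : ua\in T\}$. We write $\varepsilon$ for the root.

**Proposition 5.3.** *Let $T$ be a well-founded recursive $\omega$-tree, let $g$ be a rank for $P_T$, and let $\sigma_0$ be the initial state. Then $\mathrm{ht}(\varepsilon)<\omega\cdot(g(\sigma_0)+1)$.*

*Proof.* For $u=(a_1,\dots,a_j)\in T$, let $\pi_u$ be the finite run from $\sigma_0$ that plays the rounds $0^{a_1}1\cdots0^{a_j}1$, with every coin choosing `skip`. None of its states is terminal. We prove the following by induction on $\alpha$, for all $u\in T$ at once:

> If a state $\sigma$ of rank $\alpha$ lies on $\pi_u$, then $\mathrm{ht}(u)<\omega\cdot(\alpha+1)$.

Suppose instead that $\mathrm{ht}(u)\ge\omega\cdot\alpha+\omega$, and fix $k\in\mathbb N$. A node of height at least $\gamma+1$ has a child of height at least $\gamma$. Hence $u$ has an extension $v\in T$ by $k$ entries with $\mathrm{ht}(v)\ge\omega\cdot\alpha$. By the induction hypothesis, no state on $\pi_v$ has a rank $\beta<\alpha$, since then $\omega\cdot(\beta+1)\le\mathrm{ht}(v)$.

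Start at $\sigma$ and let the scheduler follow $\pi_v$. The part of $\pi_v$ after $\pi_u$ contains $k$ 1-rounds. If one of these is round $n$ of $\pi_v$, it is entered from $\sigma$ with probability at least $2^{-n}$. It then waits for at least $2^n$ steps without leaving $\pi_v$.

The expected time from $\sigma$ to a smaller rank is therefore at least $k$. As $k$ was arbitrary, this contradicts Definition 5.2 and completes the induction. The proposition is the case $u=\varepsilon$, $\sigma=\sigma_0$. ∎

**Corollary 5.4.** *For every recursive ordinal $\alpha$, there is a $\mathsf{PAST}$ program in Knievel form for which every rank satisfies $g(\sigma_0)\ge\alpha$.*

*Proof.* Let $T$ consist of the finite strictly descending sequences in a recursive well-order of type $\omega\cdot\alpha$. This tree is recursive and well-founded, and its root has height $\omega\cdot\alpha$. Apply Lemma 4.2 and Proposition 5.3 to $P_T$. ∎

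## 6 Related Work

*Termination and Fair Termination.* Chandra [4] and Apt and Plotkin [1] connected termination under unbounded choice with $\Pi^1_1$ and the recursive ordinals. Harel [5] related infinite branches of $\omega$-trees to recurring paths in finitely branching trees, with applications to fairness. Writing a sequence of numbers as a binary word with infinitely many ones is a classical device of descriptive set theory; see Kechris [8]. The tree $T_x$ is the standard one from Kleene's analysis of $\Pi^1_1$ sets [11].

*Probabilistic Termination.* Bournez and Garnier [3] introduced $\mathsf{PAST}$. Avanzini, Dal Lago, and Yamada [2] showed that it differs from $\mathsf{BAST}$, which they call strong $\mathsf{AST}$, even for finitely branching systems. Knievel form and the ordinal proof rule for $\mathsf{PAST}$ are from [9]. Its authors later gave sound and relatively complete rules for $\mathsf{AST}$ [10].

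*Complexity.* Kaminski and Katoen [6, Theorem 8] proved that $\mathsf{PAST}$ is $\Sigma^0_2$-complete without nondeterminism; see also [7]. Their program counts its coin tosses and "cheers" for exponentially many steps whenever a simulated computation halts. Its expected runtime is finite exactly when it cheers finitely often. Our passage from (2) to (3) follows that argument.

The closest work is [9], which contains the only earlier proof of $\Pi^1_1$-hardness that we know. Two of its five cases concern machines that are not total or do not describe a tree. These do not arise here, because $T_x$ is always a recursive tree. The other three concern a scheduler that stays in the number generator forever, a well-founded tree, and a tree with a branch. The series (2) covers them together. The generator, the node list, and the probability variable are all replaced by the update of $c$ in line 3.

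## 7 Conclusions

We have given a short, self-contained proof that $\mathsf{PAST}$ is $\Pi^1_1$-complete for programs with binary nondeterministic and probabilistic choice. It rests on one fact: a record of $n$ binary decisions, read as an integer with a leading $1$, is at least $2^n$, and so is long enough a wait to offset $n$ fair coins. The resulting program also gives the Knievel normal form and the need for arbitrarily large recursive ranks.
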